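\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf An Elementary Proof that the Hazard Rate Gives a Proper Concordance Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The concordance index measures how well a survival model orders individuals by risk. For risk scores that vary over time, Gandy and Matcham showed that the empirical index is consistent, and that its limit is maximised exactly by the scores that order pairs at risk as the hazard rate does. Their proof uses stochastic integration, local martingales and the central limit theorem for U-statistics. We prove the full result using Tonelli's theorem and Chebyshev's inequality. Integrating out a single lifetime gives a formula for the index, which reduces the characterisation to the inequality $\sgn(x)y\le |y|$. The same calculation covers discrete time, and no finite observation window is needed.
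\end{abstract}

\section{Introduction}

Survival models are often used to decide which of two patients is in more immediate danger. The usual measure of success at this task is the concordance index, or C-index \citep{HLM}. When hazard rates cross, the right decision changes over time, and one has to ask which time-varying risk scores the index rewards most.

We work in the setting of \citet{GM}. The triples $(X_i,U_i,Z_i)$, $i\in\mathbb N$, are independent and identically distributed. They consist of a lifetime $X_i\ge0$, a censoring time $U_i\ge0$ and a covariate $Z_i$ in a measurable space $\mathcal Z$. The data on individual $i$ are $Z_i$, $T_i=X_i\wedge U_i$ and $D_i=\I(X_i\le U_i)$. A \emph{risk score} is any measurable function $q:[0,\infty)\times\mathcal Z\to\mathbb R$.

Two individuals $i\ne j$ are both at risk up to time $\tau_{ij}=T_i\wedge T_j$. The ordered pair $(i,j)$ is \emph{comparable} if $D_i=1$ and $T_i\le T_j$. A comparable pair earns one point if $i$ has the higher score at time $T_i$, and half a point if the scores are tied. Thus we set
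\begin{align*}
A_{ij}&=\I(D_i=1,\ T_i\le T_j),\\
B_{ij}&=A_{ij}\big\{\I[q(T_i|Z_i)>q(T_i|Z_j)]+\tfrac12\I[q(T_i|Z_i)=q(T_i|Z_j)]\big\}.
\end{align*}
Let $\pi_{comp}=EA_{ij}$ and $\pi_{conc}=EB_{ij}$. Let $\hat\pi_{comp}$ and $\hat\pi_{conc}$ be the averages of $A_{ij}$ and $B_{ij}$ over the $n(n-1)$ ordered pairs in a sample of size $n\geq2$. The C-index and its estimate are
\[
C_q=\pi_{conc}/\pi_{comp},\qquad c_q^n=\hat\pi_{conc}/\hat\pi_{comp},
\]
with any fixed value assigned to $0/0$. The index $C_q$ is called \emph{proper} if $C_q\ge C_{\tilde q}$ for every risk score $\tilde q$.

Several choices of score have been studied. \citet{ABB} take $q=-S$, where $S(t|z)$ is the predicted survival function. \citet{NER} study optimal scores that do not depend on time. \citet[Proposition 1]{SCW} show that the hazard rate maximises a concordance measure defined from uncensored lifetimes. They interpolate the ROC curves of \citet{HZ} by randomised tests, apply a Neyman--Pearson argument following \citet{MP}, and identify the area under each curve with a concordance probability. \citet{GM} characterise all maximisers of $C_q$, allowing censoring to depend on the covariate. Their proof finds the compensator of a counting process of concordant pairs. All our references to that work are to its arXiv version.

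Our contribution (Sections \ref{sec:cont} and \ref{sec:disc}) is a short proof of the theorem of Gandy and Matcham that needs neither martingales nor ROC curves. It rests on one observation: $(i,j)$ is comparable exactly when $X_i$ is not censored by $U_i\wedge T_j$, so the second individual is just one more source of independent censoring for the first. From their proof we keep the idea of exchanging $i$ and $j$ and then comparing integrands. Writing concordance in terms of signs is classical \citep{Somers}, and the variance calculation goes back to \citet{Hoeffding}. The resulting formulas \eqref{eq:index} and \eqref{eq:gap} are censored-data analogues of those for binary outcomes in \citet[Example 1]{CLV}. Section \ref{sec:example} illustrates their use.

\section{Continuous Event Time}
\label{sec:cont}

Assume that $X_i$ and $U_i$ are conditionally independent given $Z_i$, and that $X_i$ given $Z_i$ is absolutely continuous with a measurable hazard rate $\alpha:[0,\infty)\times\mathcal Z\to[0,\infty)$. By the definition of a hazard rate, the conditional density of $X_i$ at $s$ is
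\begin{equation}\label{eq:density}
\alpha(s|Z_i)\,P(X_i\ge s\mid Z_i).
\end{equation}
The following is Theorem 1 of \citet{GM}, without their assumption that $U_i$ is bounded.

\begin{theorem}\label{thm:cont}
Suppose that $\pi_{comp}>0$ and let $q$ be a risk score. Then $c_q^n\overset{p}{\to}C_q$ as $n\to\infty$. Moreover, $C_q$ is proper if and only if, for $i\ne j$,
\begin{equation}\label{eq:condition}
\begin{split}
E\int_0^{\tau_{ij}}\big\{&\I[q(s|Z_i)\ge q(s|Z_j),\ \alpha(s|Z_i)<\alpha(s|Z_j)]\\
&+\I[q(s|Z_i)\le q(s|Z_j),\ \alpha(s|Z_i)>\alpha(s|Z_j)]\big\}\,ds=0.
\end{split}
\end{equation}
\end{theorem}

For the proof, fix $i\ne j$ and write
\[
\sigma(s)=\sgn[q(s|Z_i)-q(s|Z_j)],\qquad
\Delta(s)=\alpha(s|Z_i)-\alpha(s|Z_j),
\]
where $\sgn 0=0$. We use the familiar formula for the density of an uncensored event time, applied to a pair.

\begin{lemma}\label{lem}
If $g(s)=g(s,Z_i,Z_j)$ is a bounded measurable function of time and the two covariates, then
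\[
E[A_{ij}\,g(T_i)]=E\int_0^{\tau_{ij}}g(s)\,\alpha(s|Z_i)\,ds,
\]
and the right-hand side converges absolutely.
\end{lemma}

The Appendix derives this from \eqref{eq:density} in a few lines.

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Each of $\hat\pi_{conc}$ and $\hat\pi_{comp}$ is an average of $n(n-1)$ terms in $[0,1]$. A given term shares an individual with $4n-6$ terms, itself included, and is independent of each of the others. Both variances are therefore at most $(4n-6)/[n(n-1)]\le4/n$. By Chebyshev's inequality, the averages converge in probability to their means $\pi_{conc}$ and $\pi_{comp}>0$. Hence $c_q^n\overset{p}{\to}C_q$.

For the equivalence, note that $2B_{ij}-A_{ij}=A_{ij}\,\sigma(T_i)$. Thus
\[
2\pi_{conc}-\pi_{comp}
=E\int_0^{\tau_{ij}}\sigma(s)\,\alpha(s|Z_i)\,ds
=-E\int_0^{\tau_{ij}}\sigma(s)\,\alpha(s|Z_j)\,ds.
\]
The first equality is Lemma \ref{lem}. The second follows by exchanging $i$ and $j$, which preserves their joint law, fixes $\tau_{ij}$ and changes $\sigma$ to $-\sigma$. Averaging the two expressions gives
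\begin{equation}\label{eq:index}
C_q=\frac12+\frac1{4\pi_{comp}}\,E\int_0^{\tau_{ij}}\sigma(s)\Delta(s)\,ds.
\end{equation}
The hazard rate is itself a risk score, and for it $\sigma\Delta=|\Delta|$. Consequently
\begin{equation}\label{eq:gap}
C_\alpha-C_q=\frac1{4\pi_{comp}}\,E\int_0^{\tau_{ij}}\big\{|\Delta(s)|-\sigma(s)\Delta(s)\big\}\,ds.
\end{equation}
The integrand is non-negative for every $q$. So $C_\alpha$ is the largest value of the index, and $C_q$ is proper if and only if \eqref{eq:gap} is zero. The integrand is positive exactly when $\sigma\ge0>\Delta$ or $\sigma\le0<\Delta$, and these are the two events in \eqref{eq:condition}. As the non-negative integrands in \eqref{eq:condition} and \eqref{eq:gap} are positive on the same set, one integral vanishes if and only if the other does.
\end{proof}

\section{Discrete Event Time}
\label{sec:disc}

Now let $X_i$ and $U_i$ take values in the positive integers $\mathbb N^+$, again independently given $Z_i$. The hazard rate is $\alpha(s|Z_i)=P(X_i=s\mid X_i\ge s,Z_i)$, taken to be $0$ when $P(X_i\ge s\mid Z_i)=0$. Risk scores, including the competitors $\tilde q$, are now measurable maps $\mathbb N^+\times\mathcal Z\to[0,1]$. We recover Theorem 2 of \citet{GM}, again with no bound on $U_i$.

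\begin{theorem}\label{thm:disc}
In the discrete setting, Theorem \ref{thm:cont} holds with the integral over $[0,\tau_{ij}]$ in \eqref{eq:condition} replaced by the sum over $s=1,\dots,\tau_{ij}$.
\end{theorem}

Tied event times require no separate argument, as the proof in the Appendix shows.

\section{An Example with Crossing Hazards}
\label{sec:example}

Formula \eqref{eq:index} also lets us calculate indices that \citet[Section 4]{GM} obtained by simulation. Take two equally likely groups with $\alpha(s|0)=1/2$ and $\alpha(s|1)=s$. Censor independently at the smaller of $1.1$ and an exponential time with rate $0.05$. Only pairs from different groups contribute to the integral, so
\[
C_q=\frac12+\frac1{8\pi_{comp}}\int_0^{1.1}\sgn[q(s|1)-q(s|0)]\,\big(s-\tfrac12\big)\,e^{-0.6s-s^2/2}\,ds.
\]
Consider the score $q=-S$. For the true survival function the sign in the integral is $\sgn(s-1)$, which is wrong on $(1/2,1)$. For the incorrect model with hazard rates $1/4$ and $s$ it is $\sgn(s-1/2)$, which is optimal. This score therefore strictly prefers the incorrect model. Numerical integration gives indices of about $0.53$ and $0.57$ respectively, in agreement with their Table 1.

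\section{Discussion}

The C-index is a ratio of two expectations, so its maximisers can be found without following a pair through time. The original proof introduces counting processes and a filtration, stops a local martingale, integrates predictable processes against it, invokes uniqueness of the compensator, and then verifies that the resulting local martingale is a martingale. A second martingale is constructed for discrete time. Here one integration against the density \eqref{eq:density} replaces all of these steps, and integrability is automatic because $A_{ij}\le1$. The sign $\sigma$ handles correct, incorrect and tied predictions together, and a count of overlapping pairs replaces the central limit theorem.

The ROC argument of \citet{SCW} passes through the optimality of a whole curve at each time in order to bound the area beneath it. Identity \eqref{eq:gap} compares the indices directly. It gives at once the optimality of the hazard rate, all cases of equality, and the exact loss from using any other score.

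\appendix
\section{Appendix}
\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem}]
Put $V=U_i\wedge T_j$. Then $A_{ij}=\I(X_i\le V)$ and $\tau_{ij}=X_i\wedge V$, and $T_i=X_i$ whenever $A_{ij}=1$. Let $W=(Z_i,U_i,Z_j,T_j)$. The two individuals are independent, and $X_i$ is independent of $U_i$ given $Z_i$. Hence $X_i$ has the same law given $W$ as given $Z_i$, and by \eqref{eq:density} its density given $W$ is $\alpha(s|Z_i)P(X_i\ge s\mid W)$. For fixed $s$, the variables $V$, $g(s)$ and $\alpha(s|Z_i)$ are functions of $W$. So for $g\ge0$,
\begin{align*}
E[\I(X_i\le V)\,g(X_i)]
&=E\int_0^\infty \I(s\le V)\,g(s)\,\alpha(s|Z_i)\,P(X_i\ge s\mid W)\,ds\\
&=E\int_0^\infty \I(s\le V)\,g(s)\,\alpha(s|Z_i)\,\I(X_i\ge s)\,ds,
\end{align*}
where the second line uses Tonelli's theorem and the tower property. The two indicators multiply to $\I(s\le\tau_{ij})$, which proves the formula for $g\ge0$. Its left-hand side is finite because $g$ is bounded. Applying it to the positive and negative parts of a general $g$ gives both the formula and absolute convergence.
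\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Expression \eqref{eq:density} now equals $P(X_i=s\mid Z_i)$, the conditional density of $X_i$ with respect to counting measure on $\mathbb N^+$. Read $ds$ as this measure, and $\int_0^{\tau_{ij}}$ as integration over $\{s\le\tau_{ij}\}$. The proofs of Lemma \ref{lem} and Theorem \ref{thm:cont} then apply unchanged, since neither assumes that ties have probability zero. The hazard rate is still an admissible risk score, as it takes values in $[0,1]$.
\end{proof}

\end{document}
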